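\documentclass[12pt]{amsart}
\usepackage{fullpage, bbm}
\usepackage{amsfonts, amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\one}{\mathbbm{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title[A covariance identity and a correlation inequality]{A covariance identity for uniformly
log-concave measures and a Gaussian correlation inequality for difference sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\textit{Key words or phrases.} Gaussian measure, correlation inequality,
covariance identity, difference set}
\thanks{\textit{2020 AMS subject classification} 60E15, 28C20, 52A40.}

\begin{abstract}
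We prove an exact covariance formula for densities $e^{-V}$ with $V$ uniformly convex and of class
$C^2$. The Brascamp--Lieb variance inequality becomes an identity when the gradient and the Hessian
are conditioned on one suitable $\sigma$-field. Consequently, a linear inequality for the
logarithmic Hessian of the Gaussian measure of a translated product of convex sets holds in general
if and only if it holds in the limiting case of subspaces. Royen's theorem is one instance. By a
separate argument we show that $\gamma(\bigcap_i (A_i-A_i)) \ge \prod_i \gamma(A_i)$ for any finite
family of Borel sets, convex or not.
\end{abstract}

\maketitle

\section{Introduction and statement of results}
Write $\gamma$ for the standard Gaussian measure on $\RR^n$, and for $0 \le t \le 1$ write
$\gamma_t$ for the centred Gaussian measure on $\RR^n \times \RR^n$ with covariance
$$
\Sigma_t = \begin{pmatrix} I & tI \\ tI & I \end{pmatrix}.
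$$
Royen \cite{royen} showed that if $A, B \subseteq \RR^n$ are symmetric and convex, then
\begin{equation}\label{eq:mono}
t \mapsto \gamma_t(A \times B) \quad \text{is non-decreasing.}
\end{equation}
Comparing the endpoints gives the Gaussian correlation inequality
\begin{equation}\label{eq:gci}
\gamma(A)\gamma(B) \le \gamma(A \cap B).
\end{equation}

Tehranchi \cite{T} combined \eqref{eq:mono} with Pr\'ekopa's theorem \cite{prekopa}, along the
lines of Schechtman, Schlumprecht \& Zinn \cite{SSZ}, to obtain bounds such as
$$
\gamma(A)\gamma(B) \le \gamma\big( \tfrac{2}{\sqrt 3}(A \cap B) \big)\, \gamma(A+B),
$$
and he conjectured that the dilation is unnecessary. Milman, Nakamura \& Tsuji \cite{MNT} proved
this for all convex sets with Gaussian barycentre at the origin, the class to which Nakamura \&
Tsuji \cite{NT} had extended \eqref{eq:gci}. Al-Ghattas \& Gamarnik \cite{AG} showed that $A+B$ may
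be replaced by $A-B$, and Courtade \cite{C} found an entropic form of \eqref{eq:gci}.

This note addresses two further questions. Is there a single principle behind the theorems of Royen
and Pr\'ekopa, which also tells us what other differential inequalities of their kind are true? And
what survives of \eqref{eq:gci} for sets which are not convex? Our answer to the first question is
an identity.

\begin{theorem}\label{th:main}
Let $V \in C^2(\RR^n)$ satisfy $\nabla^2 V \succeq aI$ for some $a>0$, and let $\mu$ be the
probability measure with density proportional to $e^{-V}$. There exist a random vector $X$ with law
$\mu$ and a $\sigma$-field $\GG$, given which $X$ almost surely has compactly supported law, such
that
\begin{equation}\label{eq:main}
\Cov\big(F(X), G(X)\big) = \EE \Big\langle \EE[\nabla F(X) | \GG], \
\EE[\nabla^2 V(X) | \GG]^{-1} \, \EE[\nabla G(X) | \GG] \Big\rangle
\end{equation}
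for all $F, G \in C^1(\RR^n)$ which belong to $L^2(\mu)$ together with their gradients.
\end{theorem}

If $F$ and $G$ are linear with gradients $p$ and $q$, and $V$ is quadratic with Hessian $H$, then
the covariance is $\langle p, H^{-1} q \rangle$. The theorem says that every covariance is an
average of these Gaussian ones, in which $(p,q,H)$ obeys each closed convex constraint that
$(\nabla F, \nabla G, \nabla^2 V)$ obeys pointwise. The closest earlier identity is that of Helffer
\& Sj\"ostrand \cite{HS}, which involves the inverse of a differential operator. In \eqref{eq:main}
only an $n \times n$ matrix is inverted.

The proof uses the familiar device of rotating two independent copies by $\pi/4$; see Ginibre
\cite{ginibre} and Lieb \cite{lieb}. In \cite{milman, MNT, NT} one keeps the sum of the copies and
iterates towards the central limit theorem. Here we condition on the sum, keep the difference, and
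iterate. A single conditioning of this kind is used in \cite{AG} to reduce to symmetric sets.

Note that $\langle p, H^{-1}p \rangle$ is jointly convex. Hence, when $\nabla^2 V$ is integrable,
Jensen's inequality applied to \eqref{eq:main} gives
$$
\big\langle \EE \nabla F, (\EE \nabla^2 V)^{-1} \EE \nabla F \big\rangle \le \Var\, F(X)
\le \EE \big\langle \nabla F, (\nabla^2 V)^{-1} \nabla F \big\rangle.
$$
These are the inequalities of Cram\'er--Rao and of Brascamp \& Lieb \cite{BL}. They correspond to
the trivial and the full $\sigma$-field, and $\GG$ is an intermediate choice that gives equality for
all $F$ at once.

Next, let $V \in C^2(\RR^n \times \RR^m)$ have bounded Hessian with $\nabla^2_{xx} V \succeq aI$,
and let $U(y) = -\log \int e^{-V(x,y)} dx$. Differentiating under the integral gives
$\nabla^2 U = \EE \nabla^2_{yy} V - \Cov(\nabla_y V)$. Applying the theorem to $V(\cdot,y)$ yields
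\begin{equation}\label{eq:schur}
\nabla^2 U(y) = \EE \big[ H_{yy} - H_{yx} H_{xx}^{-1} H_{xy} \big],
\qquad H = \EE[\nabla^2 V(X,y) | \GG].
\end{equation}
Thus, for such $V$, a closed convex constraint on $\nabla^2 V$ implies a given closed convex
constraint on $\nabla^2 U$ exactly when it does so for quadratic $V$. The positive semidefinite cone
gives Pr\'ekopa's theorem. Ross \& Witt Nystr\"om \cite{RW} treated constraints which are stable
under adding a positive semidefinite matrix, but \eqref{eq:schur} needs no such monotonicity. For
instance, if $V$ is convex and the pointwise bound $\lambda_{\max} \le \kappa \lambda_{\min}$ holds
for $\nabla^2 V$, then it holds for $\nabla^2 U$.

For the Gaussian measure of convex sets, the quadratic case can be reduced further to subspaces. Fix
a decomposition $\RR^N = \RR^{n_1} \times \cdots \times \RR^{n_k}$ and a centred Gaussian vector $Z$
in $\RR^N$ with invertible covariance $\Sigma$. For a subspace $E$ put
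$$
Q_E = R (R^\top \Sigma R)^{-1} R^\top,
$$
where the columns of $R$ form an orthonormal basis of $E$, and put $Q_{\{0\}} = 0$. Let
$\mathcal K$ be the convex hull of the matrices $Q_E$, as $E = E_1 \times \cdots \times E_k$ ranges
over all products of subspaces $E_i \subseteq \RR^{n_i}$. This set is compact.

\begin{theorem}\label{th:sets}
Let $A_i \subseteq \RR^{n_i}$ be convex sets with non-empty interior, and let
$$
u(z) = \PP( z + Z \in A_1 \times \cdots \times A_k).
$$
Then $-\nabla^2 \log u(z) \in \mathcal K$ for every $z \in \RR^N$. No smaller closed convex set
has this property for all choices of the $A_i$.
\end{theorem}

So all linear inequalities for $\nabla^2 \log u$ are decided by linear algebra. As an example, take
$\Sigma = \Sigma_t$ with $0 \le t<1$, so that $u(t,x,y) = \gamma_t((A-x) \times (B-y))$. If $c_j$
are the cosines of the principal angles between $E_1$ and $E_2$, then
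$$
\tr( \Sigma_t' Q_E ) = \tfrac{d}{dt} \log \det (R^\top \Sigma_t R)
= \tfrac{d}{dt} \sum_j \log(1 - t^2 c_j^2) \le 0.
$$
Since $\partial_t u = \tfrac12 \tr(\Sigma_t' \nabla^2 u)$, we find that
$$
\partial_t \log u \ge \langle \nabla_x \log u, \nabla_y \log u \rangle
$$
for all convex $A, B$ with non-empty interior. For symmetric sets the gradients vanish at $x=y=0$,
and we recover \eqref{eq:mono}. Royen's theorem is not used in the proofs.

Section \ref{ap:two} contains two more consequences of Theorem \ref{th:main}. One is a
sum-of-squares form of the Brunn--Minkowski inequality for polytopes. The other is an exact
criterion for two increments of a uniformly convex gradient field to be non-negatively correlated.

We turn to the second question. Arbitrary sets may be disjoint, so they must be allowed to move.

\begin{theorem}\label{th:borel}
For all $n$ and $m$ and all Borel sets $A_1, \ldots, A_m \subseteq \RR^n$, there exist
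$z_1, \ldots, z_m \in \RR^n$ such that
\begin{equation}\label{eq:translate}
\gamma(A_1) \cdots \gamma(A_m) \le \gamma\big( (2A_1 - z_1) \cap \cdots \cap (2A_m - z_m) \big).
\end{equation}
Consequently
\begin{equation}\label{eq:diff}
\gamma(A_1) \cdots \gamma(A_m) \le \gamma\big( (A_1 - A_1) \cap \cdots \cap (A_m - A_m) \big).
\end{equation}
\end{theorem}

Note that by taking linear preimages in \eqref{eq:diff}, we have
$$
\prod_i \PP(X_i \in A_i) \le \PP( X_i \in A_i - A_i \text{ for all } i)
$$
for arbitrary centred, jointly Gaussian vectors $X_1, \ldots, X_m$ and arbitrary Borel sets.

The idea of averaging over translates goes back, in this context, to \cite{SSZ}. Repeated for $m$
sets, that argument costs a dilation of order $\sqrt m$. Gaussian translates together with Borell's
reverse hypercontractivity \cite{borell} give the dilation $2$, but with $\gamma(A_i)^{4/3}$ in
place of $\gamma(A_i)$. Theorem \ref{th:borel} has both a universal dilation and the exponent $1$,
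which cannot be lowered, as one short interval shows. For symmetric convex sets it is weaker than
\eqref{eq:gci} by the factor $2$. We show in section \ref{ap:example} that \eqref{eq:translate} is
false without a dilation. We do not know the best factor, nor whether \eqref{eq:diff} holds with the
sets $\tfrac12(A_i - A_i)$.

\section{The proofs}\label{se:proofs}
Fix $a>0$, and call $W \in C^2(\RR^n)$ admissible if $\nabla^2 W \succeq aI$. For such $W$, let
$\mu_W$ be the probability measure with density proportional to $e^{-W}$, and let $\Cov_W$ denote
covariance under $\mu_W$. For $m \in \RR^n$ and a function $\Phi$ on $\RR^n$ define
\begin{align*}
S_m \Phi(u) &= \Phi\big(m + \tfrac{u}{\sqrt 2}\big) + \Phi\big(m - \tfrac{u}{\sqrt 2}\big), \\
D_m \Phi(u) &= \tfrac{1}{\sqrt 2} \Big[ \Phi\big(m + \tfrac{u}{\sqrt 2}\big)
 - \Phi\big(m - \tfrac{u}{\sqrt 2}\big) \Big].
\end{align*}
The first function is even and the second is odd. Moreover,
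\begin{equation}\label{eq:commute}
\nabla^2 (S_m W) = \tfrac12 S_m (\nabla^2 W), \qquad \nabla (D_m F) = \tfrac12 S_m(\nabla F).
\end{equation}
The point is that the same averaging operator appears in both formulas. In particular, $S_m W$ is
admissible whenever $W$ is. Until the last step of the proof of Theorem \ref{th:main}, the functions
$F$ and $G$ are of class $C^1$ with gradients bounded by a constant $L$.

\vskip .25cm

\noindent \textit{Observation 1.1.} Let $Y, Y'$ be independent with law $\mu_W$, and set
$$
M = \tfrac12(Y+Y'), \qquad U = \tfrac{1}{\sqrt 2}(Y - Y').
$$
The pair $(M,U)$ has density proportional to $e^{-S_m W(u)}$, so the law of $U$ given $M$ is
$\mu_{S_M W}$. Odd functions have mean zero under this law. Therefore
\begin{align*}
\Cov_W(F,G) &= \tfrac12 \EE \big[ (F(Y) - F(Y'))(G(Y) - G(Y')) \big] \\
&= \EE \big[ D_M F(U) \, D_M G(U) \big] = \EE\, \Cov_{S_M W}(D_M F, D_M G).
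\end{align*}

\vskip .25cm

\noindent \textit{Observation 1.2.} If $W$ is admissible and even, then
$\int \|u\|^2 d\mu_W(u) \le n/a$. Indeed, for a unit vector $\theta$ we have
$\partial_r W(r\theta) \ge ar$, whence
$$
a \int_0^\infty r^{n+1} e^{-W(r\theta)} dr
\le \int_0^\infty r^n \, \partial_r W(r\theta) \, e^{-W(r\theta)} dr
= n \int_0^\infty r^{n-1} e^{-W(r\theta)} dr.
$$
Now integrate over $\theta$.

\vskip .25cm

\noindent \textit{Observation 1.3.} We construct $X$ and $\GG$. Put $V_0 = V$. Given
$M_0, \ldots, M_{k-1}$, let $M_k$ be distributed as the midpoint of two independent samples from
$\mu_{V_k}$, and put $V_{k+1} = S_{M_k} V_k$. Let $\GG$ be generated by $M_0, M_1, \ldots$, and let
$\varepsilon_1, \varepsilon_2, \ldots$ be independent uniform signs, independent of $\GG$.

For $k \ge 1$ the function $V_k$ is even, so $\EE \|M_k\|^2 \le n/a$ by Observation 1.2. Hence
$\sum_j 2^{-j/2} \|M_j\|$ is almost surely finite, and we may define
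$$
X = M_0 + \sum_{j \ge 1} 2^{-j/2} \varepsilon_j M_j, \qquad
x_k(u) = M_0 + \sum_{j=1}^{k-1} 2^{-j/2} \varepsilon_j M_j + 2^{-k/2} \varepsilon_k u
\quad (k \ge 1).
$$
Given $\GG$, the vector $X$ is bounded. Also, almost surely $x_k(u) \to X$, uniformly in the signs
and locally uniformly in $u$.

We claim that $X$ has law $\mu$. Let $\Phi$ be bounded and Lipschitz. In Observation 1.1 both of
the vectors $M \pm U/\sqrt 2$ have law $\mu_W$. Since
$x_{k+1}(u) = x_k(M_k + \varepsilon_k \varepsilon_{k+1} u / \sqrt 2)$, induction gives
$$
\EE \int \Phi(x_k(u)) \, d\mu_{V_k}(u) = \int \Phi \, d\mu \qquad \text{for all } k \ge 1.
$$
By Observation 1.2 the left-hand side differs from $\EE \Phi(X)$ by $O(2^{-k/2})$, which proves the
claim.

\vskip .25cm

\noindent \textit{Observation 1.4.} Put $F_0 = F$ and $F_{k+1} = D_{M_k} F_k$, and define $G_k$
likewise. Repeated use of Observation 1.1 gives, for $k \ge 1$,
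\begin{equation}\label{eq:martingale}
\Cov_V(F,G) = \EE \int F_k G_k \, d\mu_{V_k}.
\end{equation}
The sign $\varepsilon_k \varepsilon_{k+1}$ is uniform and independent of
$\varepsilon_1, \ldots, \varepsilon_k$, so \eqref{eq:commute} and induction give
$$
\nabla F_k(u) = \EE[ \nabla F(x_k(u)) | \GG], \qquad
\nabla^2 V_k(u) = \EE[ \nabla^2 V(x_k(u)) | \GG].
$$
Continuous functions are uniformly continuous on compact sets. Hence, almost surely,
$\nabla F_k$, $\nabla G_k$ and $\nabla^2 V_k$ converge locally uniformly to the constants
$$
p = \EE[\nabla F(X) | \GG], \qquad q = \EE[\nabla G(X)|\GG], \qquad H = \EE[\nabla^2 V(X)|\GG].
$$
By parity, $F_k(0) = G_k(0) = 0$ and $\nabla V_k(0) = 0$. It follows that
$$
F_k(u) G_k(u) \to \langle p,u \rangle \langle q,u \rangle, \qquad
V_k(u) - V_k(0) \to \tfrac12 \langle u, Hu \rangle,
$$
while $|F_k G_k(u)| \le L^2 \|u\|^2$ and $V_k(u) - V_k(0) \ge \tfrac a2 \|u\|^2$. By dominated
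convergence,
$$
\int F_k G_k \, d\mu_{V_k} \to \langle p, H^{-1} q \rangle \qquad \text{almost surely.}
$$

\vskip .25cm

We can now finish the proof of Theorem \ref{th:main}. The integrals in \eqref{eq:martingale} are
bounded by $L^2 n/a$, so letting $k \to \infty$ proves \eqref{eq:main} when the gradients are
bounded. In general, replace $F$ and $G$ by $\chi(x/r)F(x)$ and $\chi(x/r)G(x)$, where $\chi$ is
smooth, compactly supported and equal to $1$ near the origin. As $r \to \infty$ these functions and
their gradients converge in $L^2(\mu)$. Both sides of \eqref{eq:main} pass to the limit, because
$H \succeq aI$. \qed

\vskip .5cm

The next two observations use the notation of Theorem \ref{th:sets}.

\vskip .25cm

\noindent \textit{Observation 2.1.} If $P$ is positive semidefinite and block diagonal, then
$P(I + \Sigma P)^{-1} \in \mathcal K$. To see this, choose an orthonormal basis of eigenvectors
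$e_j$ of $P$, each lying in one of the factors $\RR^{n_i}$, with eigenvalues $\lambda_j \ge 0$. For
$J \subseteq \{1, \ldots, N\}$ the span $E_J$ of $\{e_j : j \in J\}$ is a product of subspaces.
Expanding in principal minors gives
$$
\det(I + \Sigma P) = \sum_J w_J, \qquad
w_J = \det\big( \langle e_i, \Sigma e_j \rangle \big)_{i,j \in J} \prod_{j \in J} \lambda_j \ge 0.
$$
Taking the logarithmic derivative with respect to $\Sigma$, we obtain
$$
P(I + \Sigma P)^{-1} = \frac{ \sum_J w_J Q_{E_J} }{ \sum_J w_J }.
$$
This formula is known in the theory of determinantal sampling; see \cite{MDK}.

\vskip .25cm

\noindent \textit{Observation 2.2.} Let $W(x) = W_1(x_1) + \cdots + W_k(x_k)$, where each $W_i$ is
smooth, convex and non-negative, and let $v(z) = \EE\, e^{-W(z+Z)}$. Fix $z$ and apply Theorem
\ref{th:main} to
$$
V(x) = W(x) + \tfrac12 \langle x - z, \Sigma^{-1}(x-z) \rangle
$$
and to linear $F, G$. This gives $\Cov(X) = \EE (\Sigma^{-1} + P)^{-1}$, where
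$P = \EE[\nabla^2 W(X)|\GG]$ is positive semidefinite and block diagonal. Differentiating the
Gaussian kernel, we get
$$
-\nabla^2 \log v(z) = \Sigma^{-1} - \Sigma^{-1} \Cov(X) \Sigma^{-1}
= \EE \big[ P (I + \Sigma P)^{-1} \big].
$$
By Observation 2.1 this matrix lies in $\mathcal K$.

\vskip .25cm

For Theorem \ref{th:sets}, take $W_i = \ell \cdot \mathrm{dist}(\cdot, A_i) * \rho_\ell$, where
$\rho_\ell$ is a smooth probability density supported in the ball of radius $1/\ell$. As
$\ell \to \infty$, the function $e^{-W}$ converges boundedly and almost everywhere to the indicator
of $A_1 \times \cdots \times A_k$. Hence $v \to u$ pointwise together with all derivatives. Since
$u>0$ and $\mathcal K$ is closed, the first claim follows.

For the second claim, fix $E = E_1 \times \cdots \times E_k \neq \{0\}$ and let $A_i$ be the
$\delta$-neighbourhood of $E_i^\perp$. As $\delta \downarrow 0$, the function $\delta^{-\dim E} u(z)$
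converges, together with its derivatives, to a positive multiple of the density of $R^\top Z$ at
$-R^\top z$. This density is proportional to $e^{-\langle z, Q_E z \rangle/2}$, so
$-\nabla^2 \log u \to Q_E$. The choice $A_i = \RR^{n_i}$ gives $Q_{\{0\}}$. \qed

\vskip .5cm

The proof of Theorem \ref{th:borel} is independent of the above. Let $g_s$ be the centred Gaussian
measure on $\RR^n$ with covariance $sI$. Fix a Borel set $A$ with $\gamma(A)>0$, and put
$$
f = \frac{\one_A}{\gamma(A)}, \qquad f_s(x) = \int f(x+y) \, dg_{1-s}(y) \quad (0 \le s < 1).
$$

\vskip .25cm

\noindent \textit{Observation 3.1.} Let $(Y_s)_{0 \le s \le 1}$ be a Brownian motion started at the
origin and conditioned on $Y_1 \in A$, with natural filtration $(\FF_s)$. Let
$$
b_s = \nabla \log f_s(Y_s) = \frac{ \EE[Y_1 - Y_s | \FF_s] }{1-s}
$$
be its F\"ollmer drift, a tool which is also used in \cite{C}. We need the following standard facts;
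see Lehec \cite{lehec}. On $[0,1)$ the process $b$ is a martingale with $\EE\|b_s\|^2 < \infty$, the
process $B_s = Y_s - \int_0^s b_r \, dr$ is a standard Brownian motion, and
$$
d(s) := \EE \log f_s(Y_s) = \tfrac12 \int_0^s \EE \|b_r\|^2 dr.
$$
Write $d = d(1/4)$ and $\Delta = Y_{1/4} - B_{1/4} = \int_0^{1/4} b_r \, dr$. Then
\begin{equation}\label{eq:three}
d(1/2) \ge 2d, \qquad \EE \langle b_{1/4}, \Delta \rangle = 2d, \qquad
\EE \|\Delta\|^2 \le \tfrac12 d.
\end{equation}
The first two relations follow from the martingale property, and the third from the Cauchy--Schwarz
inequality.

\vskip .25cm

\noindent \textit{Observation 3.2.} Let $\zeta = Y_1 - B_{1/4} = (Y_1 - Y_{1/4}) + \Delta$. Given
$\FF_{1/4}$, the increment $Y_1 - Y_{1/4}$ has density $f(Y_{1/4} + \cdot)/f_{1/4}(Y_{1/4})$ with
respect to $g_{3/4}$. So the conditional density of $\zeta$ with respect to $g_{3/4}$ is
$$
k(z) = \frac{ f(B_{1/4} + z) }{ f_{1/4}(Y_{1/4}) }
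\exp\big( \tfrac43 \langle z, \Delta \rangle - \tfrac23 \|\Delta\|^2 \big),
$$
which is positive exactly on $A - B_{1/4}$. Since
$\EE[\zeta | \FF_{1/4}] = \tfrac34 b_{1/4} + \Delta$, the relations \eqref{eq:three} give
$$
\EE \log k(\zeta) = -\log \gamma(A) - d + \EE \langle b_{1/4}, \Delta \rangle
+ \tfrac23 \EE \|\Delta\|^2 \le -\log \gamma(A) + \tfrac43 d.
$$

\vskip .25cm

\noindent \textit{Observation 3.3.} Define the bounded positive function
$$
w(z) = \int f_{1/2}\big( \tfrac23 z + y \big) \, dg_{1/6}(y).
$$
Since $\tfrac49 \cdot \tfrac34 + \tfrac16 = \tfrac12$, we have
$\int w \, dg_{3/4} = \int f_{1/2} \, dg_{1/2} = 1$. Thus $\eta = w \, g_{3/4}$ is a probability
measure. For bounded positive $h$ and $c \in \RR^n$, a change of variables and Jensen's inequality
give
$$
\log \int h(y + c) \, dg_s(y) \ge \int \log h \, dg_s - \frac{\|c\|^2}{2s}.
$$
With $c = \tfrac23 \Delta$ and $s = \tfrac16$, this yields
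$$
\log w(\zeta) \ge \int \log f_{1/2}\big( \tfrac23 (Y_1 - Y_{1/4}) + y \big) \, dg_{1/6}(y)
- \tfrac43 \|\Delta\|^2 .
$$
Given $Y_1$, the process $Y$ is a Brownian bridge, so $Y_1 - Y_{1/4}$ is Gaussian with mean
$\tfrac34 Y_1$ and covariance $\tfrac{3}{16} I$. If $y$ is independent with law $g_{1/6}$, the
argument of $f_{1/2}$ above is therefore conditionally Gaussian with mean $\tfrac12 Y_1$ and
covariance $\tfrac14 I$. Hence it has the same law as $Y_{1/2}$, and \eqref{eq:three} gives
$$
\EE \log w(\zeta) \ge d(1/2) - \tfrac43 \EE \|\Delta\|^2 \ge \tfrac43 d.
$$

\vskip .25cm

We now prove Theorem \ref{th:borel}. By Observation 3.2,
$$
\eta(A - B_{1/4}) = \EE \big[ w(\zeta)/k(\zeta) \, \big| \, \FF_{1/4} \big].
$$
Apply Jensen's inequality and then Observations 3.2 and 3.3. The terms in $d$ cancel. As $2B_{1/4}$
has law $\gamma$, we arrive at
$$
\int \log \eta\big( A - \tfrac12 x \big) \, d\gamma(x)
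\ge \EE \log w(\zeta) - \EE \log k(\zeta) \ge \log \gamma(A).
$$
We may assume that every $A_i$ has positive measure. Let $\eta_i$ be the measure associated with
$A_i$, and let $\xi_1, \ldots, \xi_m$ be independent with laws $\eta_1, \ldots, \eta_m$. By Fubini's
theorem and Jensen's inequality,
\begin{align*}
\EE \, \gamma\Big( \bigcap_i (2A_i - 2\xi_i) \Big)
&= \int \prod_i \eta_i\big( A_i - \tfrac12 x \big) \, d\gamma(x) \\
&\ge \exp \Big( \sum_i \int \log \eta_i\big( A_i - \tfrac12 x \big) \, d\gamma(x) \Big)
\ge \prod_i \gamma(A_i).
\end{align*}
So \eqref{eq:translate} holds for some realisation of $z_i = 2\xi_i$. Finally, let
$C = \bigcap_i (2A_i - z_i)$. Then $\tfrac12(C-C) \subseteq A_i - A_i$ for every $i$. These
difference sets are analytic, hence Lebesgue measurable. The Pr\'ekopa--Leindler inequality
\cite{BL} gives
$$
\gamma\big( \tfrac12 (C - C) \big) \ge \sqrt{ \gamma(C) \gamma(-C) } = \gamma(C),
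$$
and \eqref{eq:diff} follows. \qed

\section{Appendix: Polytopes and gradient fields}\label{ap:two}
Here we apply Theorem \ref{th:main} in two settings with no Gaussian reference measure.

Fix $a_1, \ldots, a_m \in \RR^n$ such that
$$
K(h) = \{ x \in \RR^n : \langle a_i, x \rangle \le h_i \text{ for all } i \}
$$
is bounded for every $h \in \RR^m$. A \emph{circuit} is a unit vector $c \in \RR^m$ with
$\sum_i c_i a_i = 0$ whose support is minimal under inclusion. There are finitely many circuits, and
each has at most $n+1$ non-zero entries. The Brunn--Minkowski inequality shows that
$-\log \Leb(K(h))$ is convex. The next result expresses its Hessian as a sum of squares, each
involving at most $n+1$ of the constraints.

\begin{theorem}\label{th:sos}
On any open set where $h \mapsto \Leb(K(h))$ is positive and of class $C^2$, there are numbers
$w_c(h) \ge 0$, indexed by the circuits, such that
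$$
-\nabla^2 \log \Leb(K(h)) = \sum_c w_c(h) \, c c^\top.
$$
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the convex cone generated by the matrices $cc^\top$. It is finitely generated,
hence closed. Put $\phi_\ell(r) = \log(1 + e^{\ell r}) + r^2/\ell$ and
$$
U_\ell(h) = -\log \int \exp\Big( -\sum_i \phi_\ell( \langle a_i, x \rangle - h_i) \Big) dx.
$$
The matrix $T$ with rows $a_i$ has rank $n$, so \eqref{eq:schur} applies. It expresses
$\nabla^2 U_\ell$ as an average of matrices
$$
S = \Lambda - \Lambda T (T^\top \Lambda T)^{-1} T^\top \Lambda,
$$
where $\Lambda$ is diagonal with positive entries $\lambda_i$. For $y \in \RR^m$, the Cauchy--Binet
formula gives
$$
\det(T^\top \Lambda T) \, \langle y, Sy \rangle = \det\big( [T \ y]^\top \Lambda [T \ y] \big)
= \sum_{|J| = n+1} \big( \det [T_J \ y_J] \big)^2 \prod_{i \in J} \lambda_i,
$$
where the subscript $J$ selects rows. The linear form $y \mapsto \det[T_J \ y_J]$ vanishes unless
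$T_J$ has rank $n$. In that case its coefficients give the linear relation among
$\{a_i : i \in J\}$, which is unique up to scale and so is a multiple of a circuit. Hence
$S \in \mathcal C$, and therefore $\nabla^2 U_\ell \in \mathcal C$.

Since $\phi_\ell(r) \ge \max(r,0)$, dominated convergence gives $U_\ell \to -\log \Leb(K(\cdot))$.
The functions are convex, so the convergence is locally uniform on the given open set. Thus the
Hessian of the limit, averaged against any smooth probability density with compact support in that
set, lies in $\mathcal C$. By continuity, so does the Hessian itself.
\end{proof}

Now take a finite connected graph and orient its edges $e = (e_-, e_+)$ arbitrarily. Consider the
random function $\varphi$ on the vertices which vanishes at a fixed root and has density
proportional to
$$
\exp\Big( -\sum_e U_e( \varphi_{e_+} - \varphi_{e_-} ) \Big),
\qquad U_e \in C^2(\RR), \quad \inf U_e'' > 0.
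$$
Let $L_c$ be the Laplacian with conductances $c = (c_e)$, with the row and column of the root
deleted. Theorem \ref{th:main} says that
\begin{equation}\label{eq:static}
\Cov(\varphi) = \EE\, L_c^{-1}, \qquad
c_e = \EE[ U_e''(\varphi_{e_+} - \varphi_{e_-}) | \GG].
\end{equation}
In the Helffer--Sj\"ostrand representation the conductances evolve in time. Here they are static,
as they are when each $e^{-U_e}$ is a mixture of centred Gaussians \cite{BK}. So the spanning-tree
formulas for electrical networks become available.

\begin{theorem}\label{th:paths}
Let $p,q,r,s$ be distinct vertices. Then
$$
\Cov( \varphi_p - \varphi_q, \, \varphi_r - \varphi_s ) \ge 0
$$
for all potentials $U_e$ as above if and only if every path from $p$ to $s$ shares a vertex with
every path from $q$ to $r$.
\end{theorem}

\begin{proof}
Give each subgraph the weight $\prod_e c_e$, the product being over its edges. Let $\tau$ be the
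total weight of the spanning trees. Let $\tau(pr|qs)$ be that of the spanning forests with two
components, one containing $p,r$ and the other $q,s$. Kirchhoff's formula, a case of the all-minors
matrix tree theorem \cite{chaiken}, states that for $U_e(x) = \tfrac12 c_e x^2$ the covariance
equals
$$
\frac{ \tau(pr|qs) - \tau(ps|qr) }{ \tau }.
$$
If the paths always meet, then $\tau(ps|qr) = 0$ for all $c$, and \eqref{eq:static} gives the
inequality. Conversely, suppose there are two disjoint paths, with $k$ edges in total. Take
$c_e = \lambda$ on these edges and $c_e = 1$ elsewhere. Then $\tau(ps|qr)$ has degree $k$ in
$\lambda$. Every forest counted by $\tau(pr|qs)$ omits an edge of each path, so this polynomial has
smaller degree. The covariance is therefore negative for large $\lambda$.
\end{proof}

\section{Appendix: A dilation is necessary}\label{ap:example}
We construct two sets in $\RR^3$ for which \eqref{eq:translate} fails when $2$ is replaced by $1$.
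Let $p_\pm(x) = \cos x \pm 2 \cos 4x$. With $\xi$ a standard normal variable, put
\begin{align*}
P_\pm(y) &= \EE\, p_\pm(\xi + y) = e^{-1/2} \cos y \pm 2 e^{-8} \cos 4y, \\
R(y,z) &= \EE\, p_+(\xi+y) \, p_-(\xi+z).
\end{align*}
Since $1 - \cos 4y \le 16 (1 - \cos y)$, both $P_+$ and $P_-$ attain their maximum only on
$2\pi \mathbb Z$. Also $R(0,0) < 0 < P_+(0) P_-(0)$. For $0 < \delta < 1/3$ define
$$
A = \big\{ x : \{ \ell x_2 \} < \tfrac12 (1 + \delta p_+(x_1)) \big\}, \qquad
B = \big\{ x : \{ \ell x_3 \} < \tfrac12 (1 + \delta p_-(x_1)) \big\},
$$
where $\{\cdot\}$ denotes the fractional part. As $\ell \to \infty$, uniformly in $y, z \in \RR^3$,
\begin{align*}
4 \gamma\big( (A - y) \cap (B - z) \big)
&\to 1 + \delta \big( P_+(y_1) + P_-(z_1) \big) + \delta^2 R(y_1,z_1), \\
4 \gamma(A) \gamma(B) &\to 1 + \delta \big( P_+(0) + P_-(0) \big) + \delta^2 P_+(0) P_-(0).
\end{align*}
The function $R$ is bounded and periodic, and it is negative on a neighbourhood of
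$(2\pi\mathbb Z)^2$. Outside this neighbourhood $P_+(y_1) + P_-(z_1)$ is bounded away from its
maximum. So for small $\delta$ the first limit never exceeds $1 + \delta(P_+(0) + P_-(0))$, which is
strictly less than the second. For such $\delta$ and large $\ell$ we conclude that
$$
\sup_{y,z} \gamma\big( (A-y) \cap (B-z) \big) < \gamma(A)\gamma(B).
$$

\begin{thebibliography}{99}

\bibitem{AG} O. Al-Ghattas and D. Gamarnik. The Gaussian Rogers--Shephard--Spingarn inequality.
arXiv:2612.45918.

\bibitem{BK} M. Biskup and R. Koteck\'y. Phase coexistence of gradient Gibbs states.
\textit{Probab. Theory Related Fields} 139 (2007), 1--39.

\bibitem{borell} C. Borell. Positivity improving operators and hypercontractivity.
\textit{Math. Z.} 180 (1982), 225--234.

\bibitem{BL} H.J. Brascamp and E.H. Lieb. On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an
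application to the diffusion equation. \textit{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{chaiken} S. Chaiken. A combinatorial proof of the all minors matrix tree theorem.
\textit{SIAM J. Algebraic Discrete Methods} 3 (1982), 319--329.

\bibitem{C} T.A. Courtade. Convex-order minorants and Gaussian correlation inequalities.
arXiv:2612.29273.

\bibitem{ginibre} J. Ginibre. General formulation of Griffiths' inequalities.
\textit{Comm. Math. Phys.} 16 (1970), 310--328.

\bibitem{HS} B. Helffer and J. Sj\"ostrand. On the correlation for Kac-like models in the convex
case. \textit{J. Statist. Phys.} 74 (1994), 349--409.

\bibitem{lehec} J. Lehec. Representation formula for the entropy and functional inequalities.
\textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 885--899.

\bibitem{lieb} E.H. Lieb. Gaussian kernels have only Gaussian maximizers.
\textit{Invent. Math.} 102 (1990), 179--208.

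\bibitem{milman} E. Milman. Gaussian correlation via inverse Brascamp--Lieb. arXiv:2501.11018.

\bibitem{MNT} E. Milman, S. Nakamura and H. Tsuji. The Gaussian conjugate Rogers--Shephard
inequality. arXiv:2602.07981.

\bibitem{MDK} M. Mutn\'y, M. Derezi\'nski and A. Krause. Convergence analysis of block coordinate
algorithms with determinantal sampling. \textit{Proceedings of AISTATS} (2020).

\bibitem{NT} S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets
and the case of equality. arXiv:2504.04337.

\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions.
\textit{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{RW} J. Ross and D. Witt Nystr\"om. Interpolation, Prekopa and Brunn--Minkowski for
$F$-subharmonicity. arXiv:2206.00576.

\bibitem{royen} T. Royen. A simple proof of the Gaussian correlation conjecture extended to
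multivariate gamma distributions. \textit{Far East J. Theor. Stat.} 48 (2014), 139--145.

\bibitem{SSZ} G. Schechtman, Th. Schlumprecht and J. Zinn. On the Gaussian measure of the
intersection. \textit{Ann. Probab.} 26 (1998), 346--357.

\bibitem{T} M.R. Tehranchi. Inequalities for the Gaussian measure of convex sets.
\textit{Electron. Commun. Probab.} 22 (2017).

\end{thebibliography}

\end{document}
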